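# Convergence of Indexed Block Coordinate Descent by Sign Patterns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Indexed Block Coordinate Descent trains a linear SVM on a working set that grows through queries to a nearest-neighbor index. Its convergence theorem was derived from the Luo–Tseng theory of coordinate descent, and the shorter analyses available today still rest on Hoffman's error bound for linear systems. In this paper, we prove the theorem without either result. We look at the vector joining an iterate to its nearest minimizer, and at all directions with the same signs. Either the objective is curved in all of them, or it is affine in one of them with a fixed positive slope. Both cases bound the distance by the projected gradient, and there are only finitely many sign patterns. The proof covers L1-loss and L2-loss, singular and overlapping blocks, and a working set that is still growing.

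**Categories and Subject Descriptors:** G.1.6 [**Numerical Analysis**]: Optimization — *Quadratic programming methods*

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

Dual coordinate descent [6] is a standard way to train a linear SVM, and its block version [16] handles data larger than memory. In [15], Yen, Chang, Lin, Lin and Lin let an index choose which samples to load. Their main result, Theorem 3.2 of [15], states that the method converges linearly on its working set, bounds the number of iterations needed to build that set, and bounds the number of active variables left outside it. The last two claims follow by counting. The difficulty is the linear rate, because the Hessian of the L1-loss dual is usually singular. For this step, [15] invokes an extension of a theorem of Luo and Tseng [9].

Later work has shortened the route to such rates. In [14], Wang and Lin prove a global error bound for the SVM dual. Analyses through quadratic growth [10] and the Polyak–Łojasiewicz inequality [8] followed. The simplest proof we know is that of Gladin and Ibodova [4], for single coordinates in a fixed order. They describe the solution set by linear equations, apply Hoffman's theorem [5] to that description, deduce quadratic growth, and combine it with an estimate for one sweep. In [12], Park characterizes the sharp contraction factor of general subspace correction methods and relates it to quadratic growth. Another line of work, on the methods of Hildreth and Dykstra [7, 3, 11], obtains asymptotic rates by following the primal iterates once they are close to the solution.

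This paper replaces the description of the solution set, Hoffman's theorem and the passage to quadratic growth with one short argument in two cases (Lemma 3.1). It uses only that a continuous function attains its minimum on a compact set, together with the first-order optimality condition and the Cauchy–Schwarz inequality. Its constant is the same for every block and every working set, so one lemma serves both the outer algorithm and the inner solver.

Several ingredients are borrowed. Error bounds of this kind are known [9, 14], and our contribution is the direct proof. Moving a nearest optimum along a sign-compatible vector is a standard device for proximity results in linear and integer programming; see [13, 2, 1]. Thresholds obtained from finitely many patterns appear in [7, 3], and [4] uses a slope over a bounded box in place of missing curvature. Lemma 3.2 is the usual sweep estimate, in a form close to that in [7] and [11, Theorem 5.6]. The counting argument is that of [15]. None of these results is assumed below.

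Section 2 sets up the algorithm, and Section 3 proves the theorem. Section 4 treats the inner solver and gives examples that settle how the statement in [15] must be read.

## 2. DUAL PROBLEM AND ALGORITHM

The dual variables of outliers are fixed at zero, so we drop them and number the other samples $1,\dots,m$. The problem is

$$\min\; f(\alpha)=\tfrac12\alpha^T\bar Q\alpha-e^T\alpha\qquad \text{s.t.}\quad 0\le\alpha_l\le U,\quad l=1,\dots,m. \tag{1}$$

Here $e$ is the all-ones vector and $Q_{il}=y_iy_lx_i^Tx_l$. The L1-loss has $\bar Q=Q$ and $U=C$. The L2-loss has $\bar Q=Q+I/(2C)$ and $U=\infty$. We write $\|v\|_{\bar Q}=(v^T\bar Qv)^{1/2}$, which is a seminorm. The model $w(\alpha)=\sum_l y_l\alpha_lx_l$ satisfies $\|w(\alpha)-w(\beta)\|\le\|\alpha-\beta\|_{\bar Q}$.

For an index set $S$, the *problem on $S$* is (1) with the added constraints $\alpha_l=0$ for $l\notin S$. Its optimal value is $F(S)$.

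Fix a feasible starting point $\alpha^0$, and let $\Omega$ be the set of feasible $\alpha$ with $f(\alpha)\le f(\alpha^0)$. This set is compact, since either $U$ is finite or $\bar Q$ is positive definite. Let $R>0$ bound its diameter.

### 2.1 Projected Gradient and Block Minimizers

The projected gradient $\nabla^P_lf(\alpha)$ equals $\min(0,\nabla_lf(\alpha))$ if $\alpha_l=0$, equals $\max(0,\nabla_lf(\alpha))$ if $\alpha_l=U$, and equals $\nabla_lf(\alpha)$ otherwise. A variable is *active* if its projected gradient is nonzero. We write $\nabla^P_Jf$ for the subvector indexed by $J$. If $\alpha$ is feasible, $v$ vanishes outside $J$, and $\alpha-tv$ is feasible for some $t>0$, then

$$\nabla f(\alpha)^Tv\le\|\nabla^P_Jf(\alpha)\|\,\|v\|. \tag{2}$$

Indeed, $v_l\le0$ where $\alpha_l=0$ and $v_l\ge0$ where $\alpha_l=U$, so $\nabla_lf(\alpha)v_l\le\nabla_l^Pf(\alpha)v_l$ for every $l$.

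For $\alpha\in\Omega$, a *$J$-minimizer from $\alpha$* is a minimizer of $f$ over the feasible points that agree with $\alpha$ outside $J$. These minimizers form a nonempty compact subset of $\Omega$. Any such $\beta$ satisfies the first-order conditions $\nabla^P_Jf(\beta)=0$ and $\nabla f(\beta)^T(\alpha-\beta)\ge0$. Expanding $f$ at $\beta$ gives the first inequality below, and convexity with (2) gives the second:

$$\tfrac12\|\alpha-\beta\|_{\bar Q}^2\;\le\; f(\alpha)-f(\beta)\;\le\;\|\nabla^P_Jf(\alpha)\|\,\|\alpha-\beta\|. \tag{3}$$

### 2.2 Indexed Block Coordinate Descent

Algorithm 1 of [15] has integer parameters $1\le n_\epsilon\le n$. It keeps a working set $S^k$ and a feasible point $\alpha^k$ that vanishes outside $S^k$. Iteration $k=0,1,\dots$ has three steps.

1. Query the index for a set $N^k$ of at most $n$ variables outside $S^k$ that are active at $\alpha^k$.
2. Form a block $B^k$ from $N^k$ and the next indices supplied by a cyclic reader of $S^k$.
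3. Let $\alpha^{k+1}$ be a $B^k$-minimizer from $\alpha^k$, and put $S^{k+1}=S^k\cup N^k$.

Call a query *short* if it returns fewer than $n_\epsilon$ variables. The search may be arbitrarily biased. We need only that a short query returns all active variables outside $S^k$. This holds for a search that returns $n$ of them, or all of them if there are fewer.

The algorithm stops when a query is short and the problem on the working set is solved to a tolerance $\epsilon_S>0$. To discuss rates, we let it run forever and allow querying to be switched off at any time, after which $N^k=\emptyset$. This covers stopped runs, as initial segments, and runs whose working set is frozen at some $S^k$. The sets $S^k$ increase, so they are eventually equal to a set $S^*$.

Since the reader is cyclic, any $m$ consecutive iterations without growth read the whole working set. It follows that there is an integer $T\ge1$ with

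$$S^j\subseteq B^{j-T}\cup\dots\cup B^{j-1}\qquad\text{for all } j\ge T. \tag{4}$$

For example, $T=m(m+1)$ always works. At most $m$ iterations enlarge the set, so among $m+1$ consecutive stretches of length $m$, one has no growth and reads the entire current set. Every later arrival belongs to the block of the iteration in which it arrives. Any smaller $T$ satisfying (4) may be used below.

## 3. CONVERGENCE OF INDEXED LEARNING

We begin with two lemmas. The first bounds the error by the projected gradient. The second bounds the projected gradient by the recent decrease of $f$.

### 3.1 Error Bound from Sign Patterns

**Lemma 3.1.** *There is a constant $\kappa>0$ such that, for every $\alpha\in\Omega$ and every index set $J$, a $J$-minimizer $\beta$ from $\alpha$ that is nearest to $\alpha$ satisfies*

$$\|\alpha-\beta\|\le\kappa\,\|\nabla^P_Jf(\alpha)\|,\qquad f(\alpha)-f(\beta)\le\kappa\,\|\nabla^P_Jf(\alpha)\|^2 .$$

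**Proof.** For each nonzero sign pattern $\sigma\in\{-1,0,1\}^m$, consider the closed cone

$$K_\sigma=\{(\sigma_1t_1,\dots,\sigma_mt_m):\ t_1,\dots,t_m\ge0\}.$$

Fix once and for all a vector $v_\sigma$ minimizing $v^T\bar Qv$ over the unit vectors of $K_\sigma$. Put $\lambda_\sigma=v_\sigma^T\bar Qv_\sigma$ and $\gamma_\sigma=-e^Tv_\sigma$.

Now let $d=\alpha-\beta$ and $p=\|\nabla^P_Jf(\alpha)\|$. We may assume $d\ne0$. Let $\sigma$ be the sign pattern of $d$.

*Case 1: $\lambda_\sigma>0$.* Since $d\in K_\sigma$, (3) gives $\frac12\lambda_\sigma\|d\|^2\le p\|d\|$. Hence $\|d\|\le(2/\lambda_\sigma)\,p$.

*Case 2: $\lambda_\sigma=0$.* As $\bar Q$ is positive semidefinite, $\bar Qv_\sigma=0$. Thus $f$ has the same slope $\gamma_\sigma$ in direction $v_\sigma$ at every point. For small $t>0$, the points $\beta+tv_\sigma$ and $\alpha-tv_\sigma$ lie coordinatewise between $\beta$ and $\alpha$, so they are feasible and agree with $\alpha$ outside $J$. The first is strictly nearer to $\alpha$ than $\beta$ is, so it is not a $J$-minimizer. This forces $\gamma_\sigma>0$. Feasibility of the second gives $\gamma_\sigma=\nabla f(\alpha)^Tv_\sigma\le p$ by (2). Hence $\|d\|\le R\le(R/\gamma_\sigma)\,p$.

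Take $\kappa>0$ at least as large as the finitely many numbers $2/\lambda_\sigma$ and $R/\gamma_\sigma$ with positive denominator. This proves the first inequality, and the second follows from (3). □

### 3.2 Gradient after a Traversal

**Lemma 3.2.** *Let $z^0\in\Omega$, and let $z^i$ be a $B_i$-minimizer from $z^{i-1}$ for $i=1,\dots,T$. If $J\subseteq B_1\cup\dots\cup B_T$, then*

$$\|\nabla^P_Jf(z^T)\|^2\le 2T\operatorname{tr}(\bar Q)\,\big(f(z^0)-f(z^T)\big).$$

**Proof.** Put $\delta=f(z^0)-f(z^T)$. By (3), $\sum_i\|z^i-z^{i-1}\|_{\bar Q}^2\le2\delta$. The triangle and Cauchy–Schwarz inequalities then give $\|z^T-z^i\|_{\bar Q}^2\le2T\delta$ for every $i$.

For $l\in J$, let $B_i$ be the last block containing $l$. Then $\nabla^P_lf(z^i)=0$ and $z^T_l=z^i_l$. So the same 1-Lipschitz function turns $\nabla_lf$ into $\nabla^P_lf$ at both points, and

$$|\nabla^P_lf(z^T)|^2\le\big|\big(\bar Q(z^T-z^i)\big)_l\big|^2\le\bar Q_{ll}\,\|z^T-z^i\|_{\bar Q}^2\le2T\,\bar Q_{ll}\,\delta .$$

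The middle step is Cauchy–Schwarz for the form $\bar Q$. Now sum over $l\in J$. □

### 3.3 Convergence Theorem

Parts (a)–(c) below are Theorem 3.2 of [15]. Part (d) is the conclusion about the entire dataset that is drawn from it there. As usual, linear convergence means an error of order $r^j$ for some $r<1$.

**Theorem 3.3.** *For the algorithm of Section 2.2, with either loss, the following hold.*

*(a) There is $\rho\in[0,1)$ such that, for all $j\ge k\ge0$,*

$$f(\alpha^j)-F(S^k)\le\rho^{\lfloor (j-k)/T\rfloor}\big(f(\alpha^k)-F(S^k)\big).$$

*(b) The distance from $\alpha^j$ to the solution set of the problem on $S^*$ tends to zero linearly, and $w(\alpha^j)$ converges linearly to the optimal model of that problem. If each block minimizer is unique, as for L2-loss, or is chosen nearest to the current point, then $\alpha^j$ itself converges linearly to a solution.*

*(c) Let $T_n$ count the iterations with $|N^k|=n$, and $T_\epsilon$ those with $n_\epsilon\le|N^k|<n$. Then*

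$$T_n\le\frac{|S^*|}{n},\qquad T_\epsilon\le\frac{|S^*|-nT_n}{n_\epsilon}.$$

*If the first short query ends the growth of the working set, as in the count of [15], then $S^*$ is reached in at most $T_n+T_\epsilon$ iterations, not counting that last query. Whenever the query at $\alpha^k$ is short, at most $n_\epsilon-1$ variables outside $S^*$ are active at $\alpha^k$.*

*(d) If querying is never switched off, every solution of the problem on $S^*$ solves (1), and the stopping rule is met after finitely many iterations.*

**Proof.** (a) Put $p_j=\|\nabla^P_{S^j}f(\alpha^j)\|$ and $c=2\kappa T\operatorname{tr}(\bar Q)$. Since $\alpha^j$ vanishes outside $S^j$, the $S^j$-minimizers from $\alpha^j$ are exactly the solutions of the problem on $S^j$. For $j\ge k+T$, the inclusion $S^k\subseteq S^j$, Lemma 3.1, and Lemma 3.2 with (4) give, in turn,

$$f(\alpha^j)-F(S^k)\;\le\; f(\alpha^j)-F(S^j)\;\le\;\kappa p_j^2\;\le\; c\,\big(f(\alpha^{j-T})-f(\alpha^j)\big). \tag{5}$$

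With $\rho=c/(1+c)$, this rearranges to

$$f(\alpha^j)-F(S^k)\le\rho\,\big(f(\alpha^{j-T})-F(S^k)\big).$$

Iterate, and use that $f(\alpha^j)$ is nonincreasing.

(b) By (a), $\Delta_j=f(\alpha^j)-F(S^*)\ge0$ tends to zero linearly. So does $p_j$, since $\kappa p_j^2\le c\Delta_{j-T}$ by (5). Once $S^j=S^*$, Lemma 3.1 bounds the distance to the solution set by $\kappa p_j$, and (3) gives $\|w(\alpha^j)-w(\beta)\|^2\le2\Delta_j$ for every solution $\beta$.

For nearest block minimizers, Lemma 3.1 with $J=B^j\subseteq S^*$ also gives $\|\alpha^{j+1}-\alpha^j\|\le\kappa p_j$. Summing a geometric series shows that $\alpha^j$ converges linearly, and its limit lies in the closed solution set.

(c) The sets $N^k$ are disjoint subsets of $S^*$, so $nT_n+n_\epsilon T_\epsilon\le|S^*|$. This gives both bounds. Every iteration before the first short query is counted by $T_n$ or $T_\epsilon$. A short query at $\alpha^k$ has at most $n_\epsilon-1$ elements and lists all active variables outside $S^k\subseteq S^*$.

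(d) For large $j$ the query is empty, so no variable outside $S^j$ is active. The full projected gradient therefore has norm $p_j$, which tends to zero. By Lemma 3.1 with $J=\{1,\dots,m\}$, the values $f(\alpha^j)$ tend to the optimal value of (1), which must equal $F(S^*)$. Finally, $\Delta_j\to0$ and $p_j\to0$, so the tolerance $\epsilon_S$ is eventually met in either measure. □

The factor $\rho$ depends on the search only through $T$, and (a) holds from the first iteration. Freezing the working set at any $S^k$ makes $S^*=S^k$, so (b) then gives linear convergence to the solutions of the problem on that $S^k$.

## 4. IMPLEMENTATION ISSUES

The proof for exact block minimization is complete. We now extend it to the dual solver used in [15], which need not return the nearest block minimizer and in practice stops early. We then explain the wording of Theorem 3.3.

### 4.1 Coordinate Descent within a Block

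A *pass* over a block minimizes $f$ exactly in each of its coordinates once, in any order. The update formula divides by $\bar Q_{ll}$, so we assume $q=\min_l\bar Q_{ll}>0$. A linear rate for a bounded number of passes over fixed blocks is given in [16]. Since $\kappa$ is uniform, no such bound is needed here.

**Proposition 4.1.** *Suppose each block is processed by an arbitrary positive number of passes, or by taking the limit of infinitely many. Then Theorem 3.3 holds, possibly with a different $\rho$, and $\alpha^j$ converges linearly to a solution of the problem on $S^*$.*

**Proof.** Start from $u^0\in\Omega$ with a block $B$. Let $u^i$ be the point after $i$ passes, and let $g_i$ be the excess of $f(u^i)$ over the block minimum. A pass consists of at most $m$ exact minimizations over singletons, so the two lemmas give

$$g_i\le\kappa\|\nabla^P_Bf(u^i)\|^2\le2\kappa m\operatorname{tr}(\bar Q)\,(g_{i-1}-g_i). \tag{6}$$

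Thus $g_i\le\theta^2g_{i-1}$ for some $\theta\in(0,1)$ independent of $u^0$, $B$ and the orders. Each coordinate moves once per pass, so (3) gives $q\|u^{i+1}-u^i\|^2\le2g_i\le2\theta^{2i}g_0$. The path $u^0,u^1,\dots$ therefore has length at most $\sqrt{2g_0/q}\,/(1-\theta)$, and its limit is a $B$-minimizer.

Let $u^+$ be the returned point and put $\eta=f(u^0)-f(u^+)$. Then $\eta\ge(1-\theta^2)g_0$. By the length bound and (6), there is a uniform constant $b$ with

$$\|u^+-u^0\|^2\le b\eta,\qquad\|u^+-u^0\|_{\bar Q}^2\le b\eta,\qquad\|\nabla^P_Bf(u^+)\|^2\le b\eta. \tag{7}$$

When $u^+$ is the limit, the last inequality holds because its left side is zero.

Repeat the proof of Lemma 3.2 with the last two bounds of (7) in place of exact minimization. It gives

$$|\nabla^P_lf(z^T)|\le\sqrt{b\delta}+\sqrt{bT\bar Q_{ll}\delta}.$$

So that lemma holds with the constant $2b(m+T\operatorname{tr}\bar Q)$, and the proof of Theorem 3.3 goes through with the corresponding $c$. The first bound of (7) gives $\|\alpha^{j+1}-\alpha^j\|^2\le b\Delta_j$, so the iterates converge linearly. □

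### 4.2 Growth, Ties and Stopping

The statement in [15] is informal at three points. In each case, a small L1-loss example shows that the unqualified reading is false.

**Growth.** While the working set grows, convergence to the problem on $S^k$ must be one-sided, as in (a). Take $\bar Q=I_2$, $C=n=1$ and $S^0=\emptyset$. Then $F(S^1)=-\frac12$, but $f(\alpha^j)=-1$ for all $j\ge2$.

**Ties.** Convergence to a single dual point needs some rule for choosing block minimizers, such as those in (b) and Proposition 4.1. Take two identical unit samples with the same label, $C=1$, and the block $\{1,2\}$. An unrestricted solver may alternate forever between the minimizers $(1,0)$ and $(0,1)$.

**Stopping.** A short query describes only the point at which it is made. In one dimension, take $y_1x_1=1$, $y_2x_2=\frac12$, $C=2$, $S^0=\{1\}$ and $\alpha^0=(2,0)$. The first query is empty. The block $\{1\}$ then gives $\alpha^1=(1,0)$, where variable 2 is active, and a further query would enlarge the working set. This is why (c) counts iterations up to the first short query and counts active variables at the queried point.

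## 5. DISCUSSION AND CONCLUSION

The linear rate of Indexed Block Coordinate Descent comes down to the chain of inequalities (5). The singular Hessian is handled by one observation: a null direction that moves the nearest minimizer toward the iterate must go uphill, and it has the same slope at the iterate.

We have not optimized the constants, and [4, 12] give finer estimates in their settings. The slopes $\gamma_\sigma$ do reflect a real obstruction, however. Our two lemmas hold for any linear term and any bounded box. For the two-variable family with margin $\varepsilon$ in [4, Theorem 4], the only positive null slope is $\varepsilon/\sqrt2$. Our bound then gives $1-\rho$ of order $\varepsilon$, which is the exact order established there.
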